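# Fractional-Length Linear Inner Codes for the AWGN Channel with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear feedback inner code is usually built to carry one outer symbol over $N$ channel uses. We let it carry $k$ symbols, and we ask how often the transmitter must then hear from the receiver. The setting is the additive white Gaussian noise (AWGN) channel with passive noisy feedback and an average power constraint. The $N$ uses are sent in $r$ packets, with feedback only between packets.

For all $N\ge k$, all $r$ and every feedback noise variance, we find the least energy with which a linear code delivers a given signal-to-noise ratio (SNR) in every direction of the symbol space. It follows that $r$ packets match symbol-by-symbol feedback if and only if $(N/k)I$ is a sum of $r$ orthogonal projections. Two packets suffice only for $N/k\in\{1,2\}$, and three only for $N/k\in\{1,\frac32,2,3\}$. Four suffice on an infinite set that accumulates at $2$, and five suffice throughout $1.382\le N/k\le3.618$.

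With noiseless feedback, the same condition decides whether any code, linear or not, sends $k$ i.i.d. Gaussian samples exactly at Shannon's distortion bound. We also find the best random coding exponent of a concatenated code with a linear inner code.

**Index Terms**—additive Gaussian noise channels, concatenated coding, linear feedback, noisy feedback, sums of projections

## I. Introduction

Concatenation is a simple way to give an open-loop code the benefit of feedback. In the system of Chance and Love [1], a linear inner code turns $N$ uses of an AWGN channel into one use of a cleaner superchannel. Their error exponent analysis pushes $N$ down as the rate grows, until the only choices are $N=2$ and $N=1$, and the latter ignores feedback. This suggests inner codes of fractional length, which send $k$ symbols jointly in $N$ uses. A code of length $16/11$, however, appears to need fifteen round trips where a code of length $2$ needs one. We are led to ask: "How good can a fractional inner code be, and how many round trips does it need?"

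For a single symbol the subject is well developed. With noiseless feedback, Elias [2] sent one Gaussian sample in $N$ uses at Shannon's distortion bound, and Schalkwijk and Kailath [3] gave a closely related channel code. Butman [4] put linear feedback codes in matrix form. For noisy feedback, Chance and Love [1] conjectured that a Toeplitz encoder maximizes the received SNR. Agrawal, Love and Balakrishnan [5] derived a related structure from the arithmetic–geometric mean inequality, and Mishra, Vasal and Kim [6] optimized a sequential class of codes. Recently, Nam, Jang, Tripathi and Love [7] showed that the Toeplitz encoder is optimal among passive linear codes for one symbol. Vector messages appear in work on achievable rates over colored noise [8], [9]. We know of no earlier solution of the finite-length problem with several symbols and a limited number of round trips.

The answer involves a set $\Sigma_r$ from operator theory. It consists of the positive scalars $\alpha$ for which $\alpha I$ is a sum of $r$ orthogonal projections, and it was determined by Kruglyak, Rabanovich and Samoilenko [10], [11]. The link to feedback is made through Thompson's conjecture on singular values of products, proved by Klyachko [12] and extended to real matrices in [13].

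Our results are as follows.

- We express the least energy of any linear superchannel as an eigenvalue problem for a sum of $r$ matrices (Theorem 1).
- We solve this problem when a common SNR is required in all directions (Theorem 2). The optimum with $r$ packets equals the unrestricted optimum when $N/k\in\Sigma_r$. Its energy per symbol is affine in $N/k$ across each gap of $\Sigma_r$.
- For noiseless feedback and an i.i.d. Gaussian source, we show that no nonlinear code attains Shannon's bound when $N/k\notin\Sigma_r$ (Theorem 3).
- We show that these codes give the supremum of the random coding exponent over all linear inner codes, including those with unequal SNRs (Theorem 4).

Section II sets up the model. Section III computes the energy of a superchannel, and Section IV finds the optimal codes. Section V treats nonlinear encoders, and Section VI returns to concatenation. Two auxiliary proofs are in the Appendix.

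## II. Closed-Loop Coding in Packets

The receiver observes $y=x+z\in\mathbb R^N$, where $z\sim\mathcal N(0,I)$. The channel uses are divided into $r$ consecutive packets of fixed lengths $\ell_1,\dots,\ell_r\ge0$, and a subscript $i$ selects the $i$th packet. After packet $i$, the transmitter learns $y_i+n_i$. Here $n\sim\mathcal N(0,\sigma^2I)$ is independent of $z$, and $\sigma^2\ge0$. Thus $r$ packets use $r-1$ round trips, and $r=N$ allows symbol-by-symbol feedback.

The outer code supplies $\theta\in\mathbb R^k$, independent of the noises, with zero mean and covariance $I$. A *linear inner code* transmits
$$x=G\theta+F(z+n),$$
where $G$ is $N\times k$ and $F$ is strictly block lower triangular with respect to the packets. Its energy is
$$\mathcal E=E\|x\|^2=\|G\|_F^2+(1+\sigma^2)\|F\|_F^2 .$$
It meets the power constraint $\rho>0$ if $\mathcal E\le N\rho$.

The receiver sees $G\theta$ in Gaussian noise of covariance
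$$C=(I+F)(I+F)^T+\sigma^2FF^T .$$
The superchannel is therefore a bank of parallel AWGN channels whose SNRs are the eigenvalues of the *SNR matrix*
$$J=G^TC^{-1}G .$$
We say that the code *delivers SNR* $S>0$ if $J\succeq SI$. This requires $N\ge k$. For $k=1$ and $r=N$, these are the model and criterion of [1].

Logarithms are natural, and throughout we write
$$\alpha=\frac Nk,\qquad a=\frac{\sigma^2}{1+\sigma^2},\qquad b=\frac1{1+\sigma^2}.$$

## III. The Inner Code: Energy of a Superchannel

### A. Removing the Feedback Noise

The first step shows that feedback noise has the same effect on all codes with a given SNR matrix.

**Lemma 1.** Fix the packet lengths. There is a bijection between linear codes for feedback noise $\sigma^2$ and linear codes for noiseless feedback that preserves $J$. The corresponding energies $\mathcal E$ and $\mathcal E_0$ satisfy
$$\mathcal E=a\operatorname{tr}J+b\,\mathcal E_0 .$$

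*Proof:* Put $B=F/b$ and $M=(I+B)(I+B)^T$. Expanding gives
$$C=aI+bM,\qquad (1+\sigma^2)\|F\|_F^2=b\|B\|_F^2. \tag{1}$$
Let $U=C^{-1/2}G$ and $G_0=M^{1/2}U$. The map $(G,F)\mapsto(G_0,B)$ is a bijection. With noiseless feedback, $(G_0,B)$ has SNR matrix $U^TU=J$. Finally,
$$\|G\|_F^2=\operatorname{tr}(U^TCU)=a\operatorname{tr}J+b\|G_0\|_F^2 .\qquad\blacksquare$$

### B. Optimization of Energy

We use the following published result. It is [13, Theorem 4.2], applied with the inverse of the product as one more factor. Exponentials of vectors are taken entrywise.

**Fact 1** ([12], [13])**.** Let $u_1,\dots,u_r,u\in\mathbb R^k$. The following are equivalent.

1. There are real $k\times k$ matrices $A_i$ with singular values $e^{u_i}$ such that $A_r\cdots A_1$ has singular values $e^u$.
2. There are real symmetric $k\times k$ matrices with eigenvalues $u_i$ whose sum has eigenvalues $u$.

**Theorem 1.** Fix the packet lengths and a $k\times k$ matrix $J\succeq0$. The least energy of a linear code with SNR matrix $J$ is
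$$a\operatorname{tr}J+b\,\min\sum_{i=1}^r\operatorname{tr}\left(e^{X_i}-I\right). \tag{2}$$
The minimum is over real symmetric matrices satisfying
$$X_i\succeq0,\qquad\operatorname{rank}X_i\le\ell_i,\qquad\sum_iX_i=\ln(I+J). \tag{3}$$
If (3) has no solution, there is no such code.

*Proof:* By Lemma 1 we may take $\sigma^2=0$. Neither $J$ nor the energy depends on the law of $\theta$, so we may also take $\theta\sim\mathcal N(0,I)$.

Substituting $z=y-x$ writes the code as $x=K\theta+Ly$, with $K=(I+F)^{-1}G$ and $L=(I+F)^{-1}F$. Every $K$ and every strictly block lower triangular $L$ arise in this way, and $J=K^TK$. Let $K_i$ be the block of rows of $K$ for packet $i$.

The outputs $y_1,\dots,y_i$ are equivalent to the observations $K_j\theta+z_j$, $j\le i$. Given them, $\theta$ has covariance $\Omega_i^{-1}$, where
$$\Omega_0=I,\qquad\Omega_i=\Omega_{i-1}+K_i^TK_i,\qquad\Omega_r=I+J .$$
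Define
$$H_i=K_i\Omega_{i-1}^{-1/2},\qquad A_i=\Omega_i^{1/2}\Omega_{i-1}^{-1/2}.$$
Then
$$A_i^TA_i=I+H_i^TH_i,\qquad A_r\cdots A_1=\Omega_r^{1/2}. \tag{4}$$
The conditional covariance of $x_i$ given the earlier outputs is $H_iH_i^T$. Hence
$$E\|x_i\|^2\ge\operatorname{tr}(A_i^TA_i-I). \tag{5}$$
For any $K$, equality holds for all $i$ when $L$ is chosen so that $x_i=K_i(\theta-E[\theta\mid y_1,\dots,y_{i-1}])$.

Given a code, apply Fact 1 to (4). It gives symmetric matrices $X_i$ with the spectra of $\ln(A_i^TA_i)$, whose sum has the spectrum of $\ln(I+J)$. After a common orthogonal conjugation they satisfy (3). By (5), the energy is at least (2).

Conversely, let the $X_i$ satisfy (3). Fact 1 gives matrices $A_i$ with the singular values of $e^{X_i/2}$, whose product has the singular values of $(I+J)^{1/2}$. Put $\Pi_0=I$ and $\Pi_i=A_i\cdots A_1$. After multiplying $A_1$ on the right by an orthogonal matrix, we have $\Pi_r^T\Pi_r=I+J$. Set $\Omega_i=\Pi_i^T\Pi_i$. Then
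$$\Omega_i-\Omega_{i-1}=\Pi_{i-1}^T(A_i^TA_i-I)\Pi_{i-1}$$
is positive semidefinite of rank at most $\ell_i$. It therefore equals $K_i^TK_i$ for some $\ell_i\times k$ matrix $K_i$. With the choice of $L$ above, this code has SNR matrix $J$, and packet $i$ has energy
$$\operatorname{tr}(K_i\Omega_{i-1}^{-1}K_i^T)=\operatorname{tr}(e^{X_i}-I).$$
The set (3) is compact, so the minimum is attained whenever the set is nonempty. $\blacksquare$

### C. Upper Bound on Received SNR

For real $\alpha\ge1$, let $S^*(\alpha)$ be the unique positive root $S$ of
$$aS+b\,\alpha\left((1+S)^{1/\alpha}-1\right)=\alpha\rho. \tag{6}$$

**Lemma 2.** Every linear code satisfies
$$\mathcal E\ge a\operatorname{tr}J+bN\left(\det(I+J)^{1/N}-1\right). \tag{7}$$
In particular, if it meets the power constraint $\rho$ and delivers SNR $S$, then $S\le S^*(N/k)$.

*Proof:* The matrices in (3) have at most $N$ nonzero eigenvalues in total, and these sum to $\ln\det(I+J)$. Pad the list with zeros to length $N$ and apply Jensen's inequality in (2). The second claim follows by using $J\succeq SI$ in (7). $\blacksquare$

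For $\sigma^2>0$, dropping the second term of (6) gives $S\le\alpha\rho/a$. When $k=1$, this is the bound of [1, Lemma 3].

## IV. Optimal Linear Codes with $r$ Packets

### A. Sums of Projections

We first describe the sets of [10], leaving out the point $0$. Let
$$\Sigma_1=\{1\},\qquad\Sigma_2=\{1,2\},\qquad\Sigma_3=\{1,\tfrac32,2,3\}.$$
For $r\ge4$, define
$$\alpha_0=0,\quad\alpha_1=1,\quad\alpha_{j+2}=\frac{r-\alpha_j}{r-1-\alpha_j},\qquad\alpha_\pm=\frac{r\pm\sqrt{r^2-4r}}2 .$$
The sequence $\alpha_j$ increases to $\alpha_-$. Put
$$\Sigma_r=\{\alpha_j:j\ge1\}\ \cup\ [\alpha_-,\alpha_+]\ \cup\ \{r-\alpha_j:j\ge0\}.$$
Each $\Sigma_r$ is a closed subset of $[1,r]$ that contains both endpoints. For example,
$$\Sigma_4=\{1,\tfrac43,\tfrac32,\tfrac85,\tfrac53,\dots\}\cup\{2\}\cup\{\dots,\tfrac73,\tfrac{12}5,\tfrac52,\tfrac83,3,4\}.$$

**Lemma 3.** Let $N,k$ be positive integers.

1. If $r$ orthogonal projections on $\mathbb R^k$ sum to $\alpha I$ with $\alpha>0$, then $\alpha\in\Sigma_r$.
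2. If $N/k\in\Sigma_r$, there are $r$ orthogonal projections on $\mathbb R^k$ that sum to $(N/k)I$ and whose ranks differ by at most one.
3. If $p/q<p'/q'$ are the endpoints of a gap of $\Sigma_r$, in lowest terms, then $p'q-pq'=1$.

The substance of this lemma is known [10], [11], [14], [15]. Appendix A proves the exact form that we need.

### B. The Optimal Scheme

Fix $S>0$ and let
$$\varphi(\alpha)=\alpha\left((1+S)^{1/\alpha}-1\right).$$
This function is strictly convex and strictly decreasing. Define $\varphi_r$ on $[1,\infty)$ to equal $\varphi$ on $\Sigma_r$, to interpolate linearly across each gap of $\Sigma_r$, and to equal $\varphi(r)$ for $\alpha\ge r$.

On $[1,r]$, the function $\varphi_r$ is the supremum of $\varphi$ and the lines through the chords over the gaps. It follows that $\varphi_r$ is convex and nonincreasing on $[1,\infty)$. Also, $\varphi_r(\alpha)>\varphi(\alpha)$ whenever $\alpha\notin\Sigma_r$.

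**Theorem 2.** Let $N\ge k\ge1$, $r\ge1$, $\sigma^2\ge0$ and $S>0$. Among linear codes with $r$ packets of total length $N$ that deliver SNR $S$, the least energy is
$$k\,\big[\,aS+b\,\varphi_r(N/k)\,\big]. \tag{8}$$
It is attained with packet lengths that differ by at most one. Consequently, under the power constraint $\rho$, the bound $S^*(N/k)$ is attained with $r$ packets if and only if $N/k\in\Sigma_r$.

*Proof:* Put $s=\ln(1+S)$. If $J\succeq SI$, replacing $G$ by $G(SJ^{-1})^{1/2}$ makes the SNR matrix $SI$ and does not increase the energy. By Theorem 1, we must therefore minimize
$$\Phi=\sum_i\operatorname{tr}(e^{X_i}-I)\qquad\text{subject to}\qquad X_i\succeq0,\quad\operatorname{rank}X_i\le\ell_i,\quad\sum_iX_i=sI .$$

*Lower bound.* Fix any packet lengths. Write $X_i=V_iV_i^T$, with $V_i$ of size $k\times\ell_i$, and let $V=[V_1\ \cdots\ V_r]$. The constraints become $VV^T=sI$. This set is compact, so a minimizer exists. The derivative of $V\mapsto VV^T$ is onto the symmetric matrices, since it sends $YV/(2s)$ to $Y$ for symmetric $Y$. There is thus a symmetric Lagrange multiplier $\Lambda$ such that
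$$e^{X_i}V_i=\Lambda V_i\qquad\text{for all }i .$$
Multiplying on the right by $V_i^T$ gives
$$\Lambda X_i=X_ie^{X_i}. \tag{9}$$
The right side is symmetric, so $\Lambda$ commutes with every $X_i$.

Let $W$ be an eigenspace of $\Lambda$, of dimension $k_W$. It is invariant under all the $X_i$. By (9), every nonzero eigenvalue of any $X_i|_W$ equals the logarithm $t_W$ of the eigenvalue of $\Lambda$ on $W$. At least one such eigenvalue exists because $\sum_iX_i=sI$, and so $t_W>0$. Hence $X_i|_W=t_WP_i$ for orthogonal projections $P_i$ on $W$, and
$$\sum_iP_i=\alpha_WI,\qquad\alpha_W=s/t_W .$$
Lemma 3 gives $\alpha_W\in\Sigma_r$.

Taking traces, the ranks of the $P_i$ add up to $k_W\alpha_W$. Thus $W$ contributes $k_W\alpha_W(e^{s/\alpha_W}-1)=k_W\varphi_r(\alpha_W)$ to $\Phi$. Moreover $\sum_Wk_W=k$ and $\sum_Wk_W\alpha_W\le N$. Since $\varphi_r$ is convex and nonincreasing,
$$\Phi=\sum_Wk_W\varphi_r(\alpha_W)\ge k\,\varphi_r(N/k).$$

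*Attainment.* If $\alpha\in\Sigma_r$, take the projections of Lemma 3 and set $X_i=(s/\alpha)P_i$ and $\ell_i=\operatorname{rank}P_i$. Then $\Phi=k\varphi(\alpha)$. If $\alpha>r$, take $X_i=(s/r)I$ and nearly equal packet lengths, all of which are at least $k$.

Otherwise $\alpha$ lies in a gap $(p/q,\,p'/q')$. The integers $m=p'k-q'N$ and $m'=qN-pk$ are positive, and part 3 of Lemma 3 gives
$$(N,k)=m\,(p,q)+m'\,(p',q').$$
Take the direct sum of $m$ solutions for $(p,q)$ and $m'$ solutions for $(p',q')$. It has
$$\Phi=mq\,\varphi(p/q)+m'q'\,\varphi(p'/q')=k\,\varphi_r(\alpha).$$
The matrices within each summand may be relabeled freely. Assigning their larger ranks to the packets in cyclic order keeps the total ranks within one of each other.

The last claim follows by taking $S=S^*(\alpha)$ in (8) and comparing with (6). $\blacksquare$

### C. Special Cases

*1) Number of packets:* The condition $\alpha\in\Sigma_r$ depends on neither $\rho$ nor $\sigma^2$. For $\alpha>1$ it holds whenever
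$$r\ge\frac{\alpha^2}{\alpha-1}, \tag{10}$$
because then $r\ge4$ and $\alpha\in[\alpha_-,\alpha_+]$. Thus $S^*(N/k)$ is always attained with enough packets, and it is the exact optimum for symbol-by-symbol feedback. The code of length $16/11$ from the Introduction needs exactly four round trips. The least sufficient $r$ varies irregularly with $\alpha$:

| $N/k$ | $13/10$ | $4/3$ | $7/5$ | $3/2$ | $17/11$ | $8/5$ | $2$ | $5/2$ | $3$ |
|---|---|---|---|---|---|---|---|---|---|
| least $r$ | 6 | 4 | 5 | 3 | 5 | 4 | 2 | 4 | 3 |

*2) Average noise variance:* Suppose that we ask only for $J\succ0$ and $\operatorname{tr}J^{-1}\le k/S$. Jensen's inequality gives $\operatorname{tr}J\ge kS$ and $\det(I+J)\ge(1+S)^k$, each with equality only for $J=SI$. By (7), the bound $S\le S^*(\alpha)$ and the condition for attaining it are unchanged.

*3) Toeplitz encoders:* Fact 1 is an existence statement, but two families of optimal codes can be written down. The encoder of [1] is $F=bB$, where $B_{ij}=-(1-\beta^2)\beta^{i-j-2}$ for $i>j$. For any $\beta>0$, summing a geometric series gives
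$$M=\beta^{-2}\left(I-(1-\beta^2)ww^T\right),\qquad w=(1,\beta,\dots,\beta^{N-1})^T .$$
So $M$ has eigenvalue $\beta^{2N-2}$ on $w$ and eigenvalue $\beta^{-2}$ on $w^\perp$.

Let the columns of $Q$ be an orthonormal basis of one of these two spaces, of dimension $k$ and with eigenvalue $\mu$. Let $\nu$ be the other eigenvalue. By (1), the choice $G=\sqrt{S(a+b\mu)}\,Q$ gives $J=SI$ and
$$\mathcal E=akS+b\big(k(1+S)\mu+(N-k)\nu-N\big).$$
Since $\det M=1$, this meets (7) when $\nu=(1+S)\mu$.

For $k=1$ this means $\beta^{2N}=1/(1+S)$, which recovers the known optimum [7]. For $k=N-1$ it means $\beta^{2N}=1+S$. Hence the matrix of [1], used with $\beta>1$ and with the symbols placed orthogonally to $w$, is an optimal inner code of length $N/(N-1)$.

*4) A numerical comparison:* Take $N=3$, $k=2$, $S=63$ and $\sigma^2=1/99$. For $r=1,2,3$, formula (8) gives the energies $126$, $77.49$ and $45.81$. The middle value is that of two optimal one-symbol codes of lengths $1$ and $2$. Joint coding saves about $2.3$ dB over them.

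## V. Nonlinear Inner Codes

A nonlinear transmitter cannot improve on Theorem 2 while the receiver is linear. To see this, project its output onto the linear span of $\theta$ and $z+n$:
$$x=G\theta+F(z+n)+e .$$
Causality makes $F$ strictly block lower triangular. The residual $e$ is also orthogonal to $z$, because $z-b(z+n)$ has zero mean and is independent of $(\theta,z+n)$. Thus $e$ adds $E\|e\|^2$ to the energy and $E[ee^T]$ to $C$, and deleting it can only help.

With noiseless feedback, the restriction to $\Sigma_r$ holds even when both terminals are nonlinear.

**Theorem 3.** Let $\sigma^2=0$ and $\theta\sim\mathcal N(0,I_k)$. Consider measurable encoders $x_i=f_i(\theta,y_1,\dots,y_{i-1})$ with $r$ packets of fixed lengths, total length $N\ge k$, and $E\|x\|^2\le N\rho$. Some such encoder and some estimator $\hat\theta(y)$ achieve equality in Shannon's bound
$$\tfrac1kE\|\theta-\hat\theta\|^2\ge(1+\rho)^{-N/k}$$
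if and only if $N/k\in\Sigma_r$.

*Proof:* For $\sigma^2=0$ we have $1+S^*(\alpha)=(1+\rho)^\alpha$. A linear code has minimum error covariance $(I+J)^{-1}$, so Theorem 2 proves sufficiency.

For necessity, let $D$ be the distortion per symbol. Shannon's bound is the chain
$$\frac k2\ln\frac1D\le I(\theta;y)=h(y)-h(z)\le\frac N2\ln(1+\rho).$$
Equality on the right forces $y\sim\mathcal N(0,(1+\rho)I)$. Equality on the left forces $\theta-\hat\theta\sim\mathcal N(0,DI)$, independent of $y$.

Write $y^i=(y_1,\dots,y_i)$. The posterior density of $\theta$ given $y^i$ is
$$p_i(\theta)\propto\exp\Big(-\tfrac12\|\theta\|^2-\tfrac12\sum_{j\le i}\|y_j-f_j(\theta,y^{j-1})\|^2\Big).$$
It is positive and bounded in $\theta$, and
$$\ln p_i=\ln p_{i-1}+y_i^Tf_i-\tfrac12\|f_i\|^2+c(y^i). \tag{11}$$

We know that $p_r$ is Gaussian for almost every $y$, and we work backward. Suppose that $p_i$ is Gaussian for almost every $y^i$. By Fubini's theorem, for almost every $y^{i-1}$ it is Gaussian at $\ell_i+1$ affinely independent values of $y_i$. Subtracting (11) at these values shows that every component of $f_i(\cdot,y^{i-1})$ agrees almost everywhere with a polynomial of degree at most two.

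By (11), $\ln p_{i-1}$ then equals $\frac12\|f_i\|^2$ plus a polynomial of degree at most two, almost everywhere. Since $p_{i-1}$ is bounded, the quadratic part of $f_i$ must vanish. Thus $f_i$ is affine in $\theta$ and $p_{i-1}$ is Gaussian, which completes the induction.

For almost every $y$, therefore, $f_i=K_i\theta+c_i$, where $K_i$ and $c_i$ may depend on $y^{i-1}$. The inverse covariances of the posteriors satisfy $\Omega_i=\Omega_{i-1}+K_i^TK_i$, with $\Omega_0=I$ and $\Omega_r=I/D$. Define $H_i$ and $A_i$ as in the proof of Theorem 1. The covariance of $y_i$ given $y^{i-1}$ is $I+H_iH_i^T$, and it must equal $(1+\rho)I$ almost surely.

Fix one $y$ at which all these statements hold. By (4), the squared singular values of each $A_i$ lie in $\{1,1+\rho\}$, and $A_r\cdots A_1=(1+\rho)^{\alpha/2}I$. Apply Fact 1 and divide the resulting symmetric matrices by $\frac12\ln(1+\rho)$. This gives $r$ orthogonal projections with sum $\alpha I$, so $\alpha\in\Sigma_r$ by Lemma 3. $\blacksquare$

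The integer points of $\Sigma_r$ correspond to parallel copies of Elias's scheme [2].

## VI. The Concatenated Coding Scheme

### A. The Best Random Coding Exponent

So far all symbols have been given the same SNR. We now show that this costs nothing in random coding exponent, provided that the length $\alpha$ may be chosen freely.

Gallager's function for the AWGN channel [16, Sec. 7.4] can be written as
$$E_0(\lambda,S)=\frac12\left[\lambda\Big(1-\frac1t\Big)+(1+\lambda)\ln\frac{t+\lambda}{1+\lambda}-\ln t\right], \tag{12}$$
where $t\ge1$ solves $S=(t-1)(t+\lambda)/t$.

Let $S_1,\dots,S_N$ be the nonzero eigenvalues of $J$, padded with zeros. Gallager's function adds over parallel channels [16, Sec. 7.5]. At $R$ nats per channel use, the concatenated code therefore has random coding exponent
$$\max_{0\le\lambda\le1}\Big[\frac1N\sum_jE_0(\lambda,S_j)-\lambda R\Big]. \tag{13}$$
Any power allocation by the outer code can be absorbed into $G$.

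**Lemma 4.** Let $S_1,\dots,S_N\ge0$, not all zero. There are $S>0$ and $\alpha\ge1$ such that
$$\frac1N\sum_jS_j=\frac S\alpha,\qquad\frac1N\sum_j\ln(1+S_j)=\frac{\ln(1+S)}\alpha, \tag{14}$$
and such that $\frac1N\sum_jE_0(\lambda,S_j)\le\frac1\alpha E_0(\lambda,S)$ for every $\lambda\ge0$.

The proof is in Appendix B.

**Theorem 4.** The supremum of (13) over all $N,k,r$ and all linear inner codes meeting the power constraint $\rho$ is
$$\sup_{\alpha\ge1}\ \max_{0\le\lambda\le1}\Big[\frac1\alpha E_0\big(\lambda,S^*(\alpha)\big)-\lambda R\Big]. \tag{15}$$
The value at any real $\alpha>1$ is approached with a fixed number of packets, namely any $r\ge\max\{5,\alpha^2/(\alpha-1)\}$.

*Proof:* The case $J=0$ is trivial. Otherwise take $S$ and $\alpha$ from Lemma 4. Substituting (14) into (7) gives
$$\rho\ge\frac{aS}\alpha+b\left((1+S)^{1/\alpha}-1\right),$$
so $S\le S^*(\alpha)$. Since $E_0$ is nondecreasing in $S$, (13) is at most (15).

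Conversely, $\alpha=1$ is open-loop coding. For $\alpha>1$ and the stated $r$, the interval $[\alpha_-,\alpha_+]$ has positive length and contains $\alpha$ by (10). Theorem 2 attains $S^*$ at every rational point of this interval, and the expression in (15) is continuous in $\alpha$. $\blacksquare$

Theorem 4 concerns linear inner codes only. Nonlinear retransmission schemes such as that of [17] lie outside its scope.

### B. A Case Where Integer Lengths Fail

Let $\sigma^2=\rho^{-\delta}$ with $\frac12<\delta<1$. Fix $0<\Delta\le\frac14\ln2$, put $R=\frac12\ln(1+\rho)-\Delta$, and let $\rho\to\infty$.

A one-symbol inner code with $N\ge2$ supports rates of at most
$$\frac1{2N}\ln\Big(1+\frac{N\rho}a\Big)\le\frac14\ln\Big(1+\frac{2\rho}a\Big),$$
which is eventually below $R$. The system of [1] must then use $N=1$ and gains nothing from feedback.

For fixed $1\le\alpha<1+\delta$, equation (6) gives $aS^*(\alpha)=O(\rho^{\alpha-\delta})=o(\rho)$, and hence $S^*(\alpha)\sim\rho^\alpha$. By (12), as $S\to\infty$,
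$$E_0(\lambda,S)=\frac\lambda2\ln S+\frac12\big[\lambda-(1+\lambda)\ln(1+\lambda)\big]+o(1),$$
uniformly in $0\le\lambda\le1$. The exponent at length $\alpha$ therefore tends to
$$\frac{e^{2\alpha\Delta}-1-2\alpha\Delta}{2\alpha}.$$
At $\alpha=1$ this is the limit of the open-loop reliability function, since $R$ is above the critical rate. Comparing power series shows that its value at $\alpha=\frac32$ is more than $\frac32$ times as large. In this limit, the three-use Toeplitz code of Section IV-C raises the exponent by more than half.

## VII. Conclusions

We have found the least energy with which a linear code delivers a common SNR to $k$ symbols in $N$ channel uses and $r$ packets, for every level of passive feedback noise. The ratio $N/k$ alone decides whether $r$ packets are enough: it must lie in $\Sigma_r$. In a gap of $\Sigma_r$, it is optimal to run the codes for the two endpoints side by side. The same set governs exact attainment of Shannon's distortion bound with noiseless feedback, and the resulting codes give the best random coding exponent available from linear inner codes.

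## Appendix

### A. Proof of Lemma 3

The proof uses the reflections of [10], in the form of the spatial and Naimark complements of [14], together with the spectral tetris construction of [14].

Call a pair $(N,k)$, with $N\ge0$ and $k\ge1$, *realizable* if $r$ orthogonal projections on $\mathbb R^k$ sum to $(N/k)I$. Call it *balanced* if their ranks can be taken to differ by at most one. By taking traces, every scalar sum of projections comes from such a pair. Two involutions preserve both properties.

- The first is $\mathsf T(N,k)=(rk-N,k)$. It replaces each $P_i$ by $I-P_i$.
- The second is $\mathsf U(N,k)=(N,N-k)$, defined for $N>k$. Put orthonormal bases of the $r$ ranges into the columns of a $k\times N$ matrix $V$. Then $I-(k/N)V^TV$ is a projection of rank $N-k$ whose diagonal blocks are $(1-k/N)I$. Write it as $(1-k/N)\tilde V^T\tilde V$, with $\tilde V$ of size $(N-k)\times N$. Each block of $\tilde V$ has orthonormal columns, and $\tilde V\tilde V^T=\frac N{N-k}I$. This gives projections on $\mathbb R^{N-k}$ with the same ranks.

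On ratios, these maps act as $\alpha\mapsto r-\alpha$ and $\alpha\mapsto\alpha/(\alpha-1)$.

*Part 1.* A realizable ratio is at most $r$. It is not in $(0,1)$, because a nonzero projection has norm one. For $r\ge2$, applying $\mathsf U$ also excludes $(1,\frac r{r-1})$. These exclusions and their images under $\mathsf T$ settle $r\le3$.

Let $r\ge4$. The composition $\mathsf{UT}$ acts as $f(\alpha)=(r-\alpha)/(r-1-\alpha)$. This map is increasing on $[0,\alpha_-]$, and
$$f(\alpha)-\alpha=\frac{\alpha^2-r\alpha+r}{r-1-\alpha}$$
is positive on $[0,\alpha_-)$ and zero at $\alpha_-$. Since $\alpha_0<\alpha_1<\alpha_2=\frac r{r-1}$, the sequence $\alpha_j$ increases to $\alpha_-$. Also, $f$ maps $(\alpha_j,\alpha_{j+1})$ onto $(\alpha_{j+2},\alpha_{j+3})$. A realizable ratio in any of these intervals could be pulled back to one of the first two, which are excluded. The map $\mathsf T$ handles the intervals above $\alpha_+$.

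*Part 3, and part 2 at the discrete points.* The pairs $(j,1)$ with $0\le j\le r$ are balanced. For $r=3$, so is $(3,2)=\mathsf U(3,1)$. For $r\le3$, part 3 holds by inspection.

For $r\ge4$, every $\alpha_j$ and $r-\alpha_j$ is obtained from $(0,1)$ or $(1,1)$ by the two maps. These act by integer matrices of determinant $\pm1$, so the resulting pairs are balanced and in lowest terms. The endpoints of every gap are the image of $\{(0,1),(1,1)\}$ or of $\{(1,1),(r,r-1)\}$. Both have determinant $\pm1$, which proves part 3.

Multiples of a balanced pair are balanced, by taking direct sums and assigning the larger ranks cyclically.

*Part 2 on the interval.* Both maps preserve $[\alpha_-,\alpha_+]$. If $\alpha<2$, then $\mathsf U$ lowers $k$. If $\alpha>r/2$, then $\mathsf T$ lowers $N$. After finitely many steps we reach $2\le\alpha\le r/2\le r-2$, and it is enough to treat this case.

For $0\le i\le k$, let $\delta_i$ be the fractional part of $i\alpha$, so that $\delta_0=\delta_k=0$. Put $\varepsilon_i=2-\delta_i$ if $\delta_i>0$, and $\varepsilon_i=0$ otherwise. Then $m_i=\alpha-\varepsilon_{i-1}-\delta_i$ is an integer greater than $\alpha-3$, so it is nonnegative.

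Let $e_1,\dots,e_k$ be the standard basis. For $i=1,\dots,k$ in turn, list $m_i$ copies of $e_i$. If $\delta_i>0$, follow them by the two unit vectors
$$\sqrt{\delta_i/2}\;e_i\pm\sqrt{\varepsilon_i/2}\;e_{i+1}.$$
The outer products of the listed vectors sum to $\alpha I$, so there are $N$ of them.

The vectors with a nonzero $i$th coordinate are consecutive in the list. Their number is $\alpha+\delta_{i-1}+\varepsilon_i<\alpha+3\le r+1$, and hence at most $r$. Deal the list cyclically into $r$ groups. Vectors in the same group have disjoint supports, so the outer products in each group sum to a projection. The ranks differ by at most one. $\blacksquare$

### B. Proof of Lemma 4

The argument is the usual one for extremal moment problems [18].

Let $\bar S$ be the mean of the $S_j$. The function $\ln(1+x)/x$ decreases from $1$ to $0$ on $(0,\infty)$. Choose $S$ so that
$$\frac{\ln(1+S)}S=\frac{\sum_j\ln(1+S_j)}{\sum_jS_j}.$$
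By concavity the right side is at most $\ln(1+\bar S)/\bar S$, so $S\ge\bar S$. Then $\alpha=S/\bar S\ge1$ satisfies (14).

Since $E_0(0,\cdot)=0$, we may assume $\lambda>0$. For $x\ge0$, let $t$ be the parameter in (12) at SNR $x$, and put $v=1/(t+\lambda)$ and $u=1/(1+x)$. Direct calculation gives
$$\frac{\partial E_0(\lambda,x)}{\partial x}=\frac{\lambda v}2,\qquad u=v+\frac{\lambda v^3}{1-\lambda v-\lambda v^2}.$$
On the range $0<v\le1/(1+\lambda)$ we have $\lambda v+\lambda v^2<1$. There $u$ is a convergent power series in $v$ with nonnegative coefficients, and it is increasing and strictly convex. Hence $v$ is a strictly concave function of $u$.

Choose $c_1,c_2$ so that
$$g(x)=E_0(\lambda,x)-c_1x-c_2\ln(1+x)$$
satisfies $g(S)=g'(S)=0$. This is possible because $\ln(1+S)\ne S/(1+S)$. Since $g(0)=0$, Rolle's theorem gives a zero $x_0\in(0,S)$ of $g'$.

Now $g'=\lambda v/2-c_1-c_2u$ is strictly concave in $u$. It is therefore positive on $(x_0,S)$ and negative outside $[x_0,S]$. It follows that $g\le0$ on $[0,\infty)$. Averaging $g(S_j)\le0$ and using (14),
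$$\frac1N\sum_jE_0(\lambda,S_j)\le\frac{c_1S+c_2\ln(1+S)}\alpha=\frac1\alpha E_0(\lambda,S).\qquad\blacksquare$$
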